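\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{examp}{Example}
\newtheorem{rem}{Remark}
\newtheorem{assm}{Assumption}
\newtheorem{prob}{Problem}

\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ws}{\mathcal{W}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\wb}{\overline{w}}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE \bf Safe learning control without a backup controller: sharp bounds on the intervention of a barrier with a small constant multiplier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning controller can be made safe by adding the gradient of a barrier function with a constant multiplier $\lambda$. This term uses neither the drift nor a backup controller, but it is singular at the boundary. This paper compares it with the smallest correction available to a controller that knows the model. We consider control-affine systems with unknown drift and $m$ inputs, and a compact, possibly nonconvex, safe set. The barrier is the logarithmic barrier of $\nu$ smooth inequalities or, more generally, a $\nu$-self-concordant barrier composed with a smooth map. In place of full actuation, we assume that at each boundary point some unknown input points strictly inward. Suppose that the actor weights are bounded and rate-limited, that $\lambda$ is small, and that the initial margin is at least $\sqrt{\lambda}$. We prove that at every instant the barrier input is at most twice the minimal correction needed near the current state, plus $(m+\frac12\log\nu)^{1/2}+4$ times the exploration amplitude, plus a vanishing error. Neither the factor $2$ nor the leading term $\sqrt m$ can be lowered in this class. As $\lambda\to0$, inputs and finite-horizon costs converge along subsequences to those of the least restrictive model-based safety filter.
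\end{abstract}

\section{Introduction}

A reinforcement learning (RL) controller that is trained on a physical plant must respect state constraints before it has learned anything. The mechanism that enforces them should also interfere as little as possible. Its corrections consume actuator authority and change the cost that the learner is minimizing.

When the model is known, the standard mechanism is a safety filter based on a control barrier function \cite{ames,almubarak,shahraki}. It computes the smallest admissible correction from the Karush--Kuhn--Tucker (KKT) conditions of a pointwise program. Its feasibility under several constraints \cite{mousavi} and its inverse optimality \cite{krstic} have been studied, and a least restrictive filter is known to preserve the asymptotic optimality of RL \cite{oh}. Evaluating such a filter requires the drift or an estimate of it.

A second family of methods feeds back the gradient of a barrier Lyapunov function (BLF) \cite{tee}. Bandyopadhyay and Bhasin \cite{source} obtain such a law by replacing a KKT multiplier with a constant $\lambda$, and they embed it in the actor-critic-identifier architecture \cite{aci}. The safeguarding controller of \cite{cohen} has the same structure. Related designs use funnel control \cite{funnel,lanza}, barrier states \cite{satharasi} and extremum seeking \cite{wang}.

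The analysis in \cite{source} requires at least as many inputs as states. It bounds the barrier by $O(1/\lambda)$, which for a logarithmic barrier gives an input bound exponential in $1/\lambda$. Two questions are raised there: whether actuation constraints can be met without a backup controller, and what is lost by keeping the multiplier constant. The sequel \cite{sequel} estimates a state-dependent multiplier online. Here we keep it constant and determine the loss.

The closest mathematical results concern gradient and projected systems. For a forced convex gradient flow, the gradient is controlled by the forcing in $\mathcal L_2$ \cite{brezis}. In $\mathcal L_\infty$ there is no dimension-free analogue, even for linear flows \cite{baillon}. High-gain and barrier-based loops are known to approximate projected dynamics \cite{hauswirth,delim}. Convergence of trajectories, however, does not exclude short and tall input peaks where many constraints meet. We know of no published bound on these peaks whose constants are independent of the geometry of the constraints.

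\subsubsection*{Contributions}
We work under Assumptions \ref{a:set}--\ref{a:actor}, which allow underactuated systems and nonconvex safe sets. The main result, Theorem \ref{t:main}, states that for small $\lambda$ and initial margin at least $\sqrt\lambda$, the barrier input $u_B$ satisfies
\begin{equation*}
\norm{u_B(t)}\le 2k_\epsilon+\Big(\sqrt{m+\tfrac12\log\nu}+4\Big)\wb+\epsilon
\end{equation*}
at all times. Here $k_\epsilon$ is the largest correction that the model-based filter would apply to the current actor within distance $\epsilon$ of the current state. Further, $\wb$ is the exploration amplitude, $m$ is the number of inputs, and $\nu$ is the barrier parameter, for instance the number of constraints. The coefficients do not involve the drift, the state dimension or the angles between constraints. Theorem \ref{t:limit} identifies the limit $\lambda\to0$ with the KKT filter, and Theorem \ref{t:sharp} shows that $2$ and $\sqrt m$ are optimal.

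The proof follows the rescaling strategy of Gidas and Spruck \cite{gidas}, which reduces an a priori bound to a theorem about a limit equation. That theorem is the main step (Theorem \ref{t:layer}). It rests on a monotonicity formula for the Hamiltonian and on the self-concordance inequalities of interior-point theory \cite{nn,nesterov}.

\subsubsection*{Notations}
The Euclidean norm and its induced matrix norm are written $\norm{\cdot}$, the semi-definite order is $\preceq$, and $e_i$ is the $i$th unit vector. We write $a_+=\max(a,0)$, and $h'$ for the Jacobian of $h$. Logarithms are natural. Differential equations hold almost everywhere.

\section{Preliminaries}

Consider the system
\begin{equation}\label{e:sys}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\ u\in\R^m,
\end{equation}
where $f$ and $g$ are continuous, $g$ is known and $f$ is unknown. The running cost is $Q(x)+u^TRu$ with $Q$ continuous and $R$ positive definite. After a linear change of the input we take $R=I$.

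Let $\K\subset\R^N$ be a nonempty open convex set that contains no line. A convex $C^3$ function $b:\K\to\R$ is a \emph{$\nu$-self-concordant barrier}, $\nu\ge1$, if $b\to\infty$ at $\partial\K$ and
\begin{equation*}
|D^3b(y)[v,v,v]|\le2\norm{v}_y^3,\qquad |\nabla b(y)^Tv|\le\sqrt\nu\,\norm{v}_y
\end{equation*}
for all $y\in\K$ and $v\in\R^N$, where $\norm{v}_y^2=v^T\nabla^2b(y)v$.

\begin{assm}\label{a:set}
The safe set is $\C=\{x:h(x)\in\K\}$, where $h:\R^n\to\R^N$ is $C^1$ and $\X=\{x:h(x)\in\overline\K\}$ is compact. The barrier is $B=b\circ h$, where $b$ is a $\nu$-self-concordant barrier for $\K$.
\end{assm}

We call $d(x)=\dist(h(x),\partial\K)$ the \emph{margin} of $x$.

\begin{examp}
For arbitrary $C^1$ constraints $h_i(x)>0$, $i=1,\dots,N$, take the positive orthant as $\K$. Then $B=-\sum_i\log h_i$, $\nu=N$ and $d=\min_ih_i$. This includes the barrier simulated in \cite{source}. Every bounded open convex set is also covered, with $h(x)=x$ and $\nu=O(n)$ \cite{nn}.
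\end{examp}

For $y\in\overline\K$, let $\T^\circ(y)=\{s(\tilde y-y):s>0,\ \tilde y\in\K\}$. Its closure $\T(y)$ is the tangent cone. The admissible inputs at $x\in\X$ form the closed convex set
\begin{equation*}
U(x)=\{u:h'(x)(f(x)+g(x)u)\in\T(h(x))\}.
\end{equation*}
Define $U^\circ(x)$ in the same way with $\T^\circ$. Both sets equal $\R^m$ when $x\in\C$.

\begin{assm}\label{a:inward}
$U^\circ(x)\ne\emptyset$ for every $x\in\X$.
\end{assm}

This is the inward-pointing condition of constrained optimal control \cite{soner}. For inequality constraints, it says that some input makes $\dot h_i>0$ for all active $i$. That input need not be known. By convexity, $U^\circ(x)$ is then dense in $U(x)$.

\begin{prob}[Minimal Safety Correction]\label{p:kkt}
Given $x\in\X$ and a proposed input $v$, find
\begin{equation*}
k^*(x,v)=\arg\min\{\norm{k}:v+k\in U(x)\}.
\end{equation*}
\end{prob}

We call $v\mapsto v+k^*(x,v)$ the \emph{KKT filter}. It depends on $f$. It enforces the state constraint itself, which is weaker than the requirement $\dot B\le0$ imposed in \cite{source}. Every continuous feedback that keeps $\X$ invariant takes its values in $U(x)$, so it differs from $v$ by at least $\norm{k^*(x,v)}$.

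\subsection{Barrier Inequalities}

For $y,\tilde y\in\K$ and $r=\norm{\tilde y-y}_y$, we have
\begin{gather}
\nabla b(y)^T(y-\tilde y)\ge\nu\big(e^{(b(y)-b(\tilde y))/\nu}-1\big)\ge-\nu,\label{e:b1}\\
(1-r)^2\nabla^2b(y)\preceq\nabla^2b(\tilde y)\preceq\frac{\nabla^2b(y)}{(1-r)^2}\ \text{ if }r<1,\label{e:b2}\\
r\le\nabla b(y)^T(y-\tilde y)+4\nu.\label{e:b3}
\end{gather}
The first two are standard \cite[Secs. 4.1--4.2]{nesterov}. So are the inclusion $\{y+v:\norm{v}_y<1\}\subset\K$ and the bound $(\nabla b(\tilde y)-\nabla b(y))^T(\tilde y-y)\ge r^2/(1+r)\ge r-1$. To obtain \eqref{e:b3}, apply the last bound to $y$ and $z=(y+\tilde y)/2$, and use $\nabla b(z)^T(z-y)=\nabla b(z)^T(\tilde y-z)\le\nu$.

Fix a closed ball in $\K$ with center $y_0$ and radius $r_0$, and put $D=1+\max_\X\norm{h-y_0}$. For $y\in\K$ with $\norm{y-y_0}\le D$,
\begin{equation}\label{e:b4}
\begin{aligned}
\frac{r_0}{D\norm{\nabla b(y)}+4\nu}&\le\norm{\nabla^2b(y)}^{-1/2}\\
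&\le\dist(y,\partial\K)\le\frac{\nu}{\norm{\nabla b(y)}}.
\end{aligned}
\end{equation}
The first inequality follows by adding \eqref{e:b3} for $\tilde y=y_0\pm r_0v$, $\norm v=1$. The second follows from the inclusion above, and the third from \eqref{e:b1}.

\subsection{BLF-based Control Law}

We study the law of \cite{source}, with a factor $\frac12$ absorbed in $\lambda$ and an exploration signal $w$ added:
\begin{equation}\label{e:law}
u=u_a(x,W)+w+u_B,\qquad u_B=-\lambda g(x)^T\nabla B(x).
\end{equation}

\begin{assm}\label{a:actor}
The actor $u_a$ is continuous on $\X\times\Ws$, where $\Ws$ is compact. The weights $W(t)\in\Ws$ are absolutely continuous, and $\norm{\dot W}\le\ell(\norm{u_B})$ for a nondecreasing function $\ell$ independent of $\lambda$. The signal $w$ is measurable, with $\norm{w(t)}\le\wb$.
\end{assm}

No particular learning rule and no excitation condition is assumed. The actor update of \cite{source} qualifies as long as the critic and identifier weights stay in fixed bounded sets. A bounded actor with no rate limit can be treated as part of $w$.

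Put $y=h(x)$, $\xi=\lambda\nabla b(y)$, $G(x)=h'g$ and $c(x,W)=h'(f+gu_a)$. Then
\begin{equation}\label{e:lift}
\dot y=c+G(w-G^T\xi),\qquad u_B=-G^T\xi.
\end{equation}
There are $s_0,\mu,k_0>0$ such that every $(x,W)\in\X\times\Ws$ admits a $k$ with $\norm k\le k_0$ and
\begin{equation}\label{e:unif}
h(x)+s_0(c+Gk+\mu v)\in\K\quad\text{for all }\norm v\le1.
\end{equation}
Indeed, Assumption \ref{a:inward} gives such constants at each point. They remain valid nearby, $s_0$ and $\mu$ may be decreased by convexity, and $\X\times\Ws$ is compact.

Safety alone follows by adapting the argument of \cite{source}.

\begin{thm}\label{t:safe}
Under Assumptions \ref{a:set}--\ref{a:actor}, for every $\lambda>0$, every solution of \eqref{e:sys}, \eqref{e:law} that starts in $\C$ stays in a compact subset of $\C$.
\end{thm}
\begin{proof}
By \eqref{e:b1} and \eqref{e:unif}, $\xi^T(c+Gk)\le-\mu\norm\xi+\lambda\nu/s_0$. With $p=G^T\xi$,
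\begin{align*}
\lambda\dot B&=\xi^T(c+Gk)+p^T(w-k-p)\\
&\le-\mu\norm\xi+\lambda\nu/s_0+(\wb+k_0)^2/4.
\end{align*}
Convexity gives $D\norm\xi\ge\lambda(B-b(y_0))$. Hence $B$ is bounded above along the solution.
\end{proof}

\subsection{Boundary-Layer Analysis}

Where the margin is of order $\lambda$, the coefficients of \eqref{e:lift} are nearly constant. We therefore consider
\begin{equation}\label{e:frozen}
\dot z=c+G(w-G^T\xi),\qquad\xi=\nabla\beta(z),\quad t\le0,
\end{equation}
with constant $c\in\R^N$ and $G\in\R^{N\times m}$, and $\norm w\le\wb$. In this subsection, $\beta$ is a convex $C^2$ function on an open convex set $K$, and it satisfies \eqref{e:b1}--\eqref{e:b3} in place of $b$. Its Hessian may be singular. The solution $z(t)\in K$ exists for \emph{all} $t\le0$.

The Hamiltonian $\Ham(\xi)=\frac12\norm{G^T\xi}^2-c^T\xi$ satisfies
\begin{equation}\label{e:square}
-\xi^T(c+Gv)-\tfrac12\norm v^2=\Ham(\xi)-\tfrac12\norm{v+G^T\xi}^2
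\end{equation}
for all $v\in\R^m$. The first lemma bounds its averages over short windows.

\begin{lem}\label{l:avg}
If $\wb=1$ and $0<\tau\le4\nu$, then
\begin{equation*}
\frac1\tau\int_{-\tau}^0\Ham(\xi(t))\,dt\le1+\frac14\log\frac{4\nu}\tau.
\end{equation*}
\end{lem}
\begin{proof}
Write $u=w-G^T\xi$. For $T>0$ define
\begin{gather*}
v(T)=\frac1T\int_{-T}^0u\,dt,\qquad L(T)=\beta(z(-T))-\beta(z(0)),\\
Z(T)=L(T)-\tfrac T2\norm{v(T)}^2.
\end{gather*}
Below, $u$, $w$ and $\xi$ are evaluated at time $-T$. Since $T\,dv/dT=u-v$, the derivative of $\frac T2\norm v^2$ is $\frac12\norm u^2-\frac12\norm{u-v}^2$. Also $dL/dT=-\xi^T(c+Gu)$. By \eqref{e:square},
\begin{equation}\label{e:Z}
\frac{dZ}{dT}=\Ham(\xi)-\tfrac12\norm w^2+\tfrac12\norm{u-v}^2.
\end{equation}
Next, $z(0)-z(-T)=T(c+Gv)$, so \eqref{e:b1} gives
\begin{equation*}
-T\xi^T(c+Gv)\ge\nu(e^{L/\nu}-1)\ge L+L_+^2/(2\nu).
\end{equation*}
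Subtract $\frac T2\norm v^2$, and use \eqref{e:square} and $L\ge Z$. This yields
\begin{equation}\label{e:H}
\Ham(\xi)\ge\frac ZT+\frac{Z_+^2}{2\nu T}+\tfrac12\norm{v+G^T\xi}^2.
\end{equation}
The vectors $u-v$ and $v+G^T\xi$ add up to $w$, so their squared norms add up to at least $\frac12\norm w^2$. For $\Theta=Z/T$, \eqref{e:Z} and \eqref{e:H} therefore give the monotonicity formula
\begin{equation}\label{e:mono}
\frac{d\Theta}{dT}\ge\frac{\Theta_+^2}{2\nu}-\frac1{4T}.
\end{equation}
Suppose that $\Theta(4\nu)>\frac12$. Then $d\Theta/dT\ge\Theta^2/(4\nu)$ for $T\ge4\nu$, and $\Theta$ becomes infinite at a finite $T$. This is impossible, since $z$ exists for all negative times. Thus $\Theta(4\nu)\le\frac12$, and \eqref{e:mono} gives $\Theta(\tau)\le\frac12+\frac14\log(4\nu/\tau)$. Finally, $Z(0^+)=0$, so by \eqref{e:Z} the average of $\Ham$ is at most $\Theta(\tau)+\frac12$.
\end{proof}

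Now let $k\in\R^m$ be such that $F=c+Gk$ is a \emph{recession direction} of $K$, meaning that $K+sF\subset K$ for all $s\ge0$. Define
\begin{equation*}
\psi=G^T\xi+k,\qquad a=-\xi^TF.
\end{equation*}
Then
\begin{equation}\label{e:psi}
\begin{gathered}
\dot z=F+G(w-\psi),\qquad a\ge\norm F_z\ge0,\\
2a+\norm\psi^2=2\Ham(\xi)+\norm k^2.
\end{gathered}
\end{equation}
The inequality follows from \eqref{e:b3} applied to $z$ and $z+sF$, with $s\to\infty$. The second lemma propagates a bound at one instant over a window whose length does not depend on the Hessian.

\begin{lem}\label{l:short}
Let $\wb=1$, $P\ge2$ and $\tau=1/(400mP^4)$. Suppose that $2a+\norm\psi^2+m\le(P-1)^2$ at some time $s\in[-\tau,0]$. Then $\norm{\psi(0)}\le P$ and $a(0)\le P^2$.
\end{lem}
\begin{proof}
A superscript $s$ denotes the value at time $s$. Put $H^s=\nabla^2\beta(z^s)$ and $\sigma=P\sqrt\tau=1/(20\sqrt mP)\le1/40$.

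\emph{Step 1: the Hessian is almost constant.} Let $E=\beta(z)-\beta(z^s)-(\xi^s)^T(z-z^s)$. By \eqref{e:psi},
\begin{align*}
\dot E&=a^s-a+(\psi-\psi^s)^T(w-\psi)\\
&\le a^s+\tfrac14\norm{w-\psi^s}^2\le P^2/2.
\end{align*}
Thus $E\le\sigma^2/2$ on $[s,0]$. While $r=\norm{z-z^s}_{z^s}<1$, \eqref{e:b2} gives $E\ge\frac12r^2(1-r)^2$. By continuity, $r\le2\sigma$ on $[s,0]$. By \eqref{e:b2} again, the average $\bar H$ of $\nabla^2\beta$ over a segment joining two points of this arc satisfies
\begin{equation}\label{e:Hbar}
-5\sigma H^s\preceq\bar H-H^s\preceq5\sigma H^s.
\end{equation}
In particular, $a(0)\le a^s+2\sigma(1+5\sigma)\norm F_{z^s}\le2a^s\le P^2$.

\emph{Step 2: the input channels almost decouple.} Rotate the input coordinates so that $A=G^TH^sG$ is diagonal, with entries $\alpha_i\ge0$. Write $|v|_A^2=v^TAv$. Let $I$ be the maximal subinterval of $[s,0]$ that starts at $s$ and on which $\norm\psi\le P$. For $t_1<t_2$ in $I$, put
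\begin{gather*}
\Delta=t_2-t_1,\qquad\omega=\int_{t_1}^{t_2}(w-\psi)\,dt,\\
\delta=\psi(t_2)-\psi(t_1)=G^T\bar H(G\omega+F\Delta).
\end{gather*}
By \eqref{e:Hbar} and $\norm F_{z^s}\le P^2/2$, every $v\in\R^m$ satisfies
\begin{equation}\label{e:err}
|v^T(\delta-A\omega)|\le|v|_A\big(5\sigma|\omega|_A+P^2\Delta\big).
\end{equation}
Take $v=\omega$, and use $\norm\omega\le2P\Delta$ and $\norm\delta\le2P$. Then
\begin{equation*}
\tfrac78|\omega|_A^2\le4P^2\Delta+P^2\Delta|\omega|_A.
\end{equation*}
Since $P\sqrt\Delta\le\sigma$, this forces $|\omega|_A\le3P\sqrt\Delta$. Taking $v=e_i$ in \eqref{e:err} now gives
\begin{equation}\label{e:scalar}
|\delta_i-\alpha_i\omega_i|\le\eta\sqrt{\alpha_i\Delta},\qquad\eta=16\sigma P=\frac4{5\sqrt m}.
\end{equation}

\emph{Step 3: each channel is bounded.} Let $M_i=\max(1,|\psi_i^s|)$. Suppose that $\psi_i(t_2)>M_i+\eta/2$, and let $t_1$ be the last earlier time at which equality holds. On $[t_1,t_2]$ we have $w_i-\psi_i\le-\eta/2$. By \eqref{e:scalar},
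\begin{equation*}
\delta_i\le-\tfrac\eta2\alpha_i\Delta+\eta\sqrt{\alpha_i\Delta}\le\tfrac\eta2.
\end{equation*}
The same argument applies to $-\psi_i$, so $|\psi_i|\le M_i+\eta$ on $I$. Consequently
\begin{equation*}
\norm\psi\le\sqrt{m+\norm{\psi^s}^2}+\tfrac45<P\quad\text{on }I,
\end{equation*}
and hence $I=[s,0]$.
\end{proof}

Define, for $\rho\ge0$,
\begin{equation}\label{e:kappa}
\begin{gathered}
\kappa=\sqrt{m+\tfrac12\log\nu}+4,\\
P(\rho)=\sqrt{\rho^2+(m+\tfrac12\log\nu)\wb^2}+4\wb\le\rho+\kappa\wb.
\end{gathered}
\end{equation}

\begin{thm}\label{t:layer}
Let $z$ solve \eqref{e:frozen} for all $t\le0$, and let $F=c+Gk$ be a recession direction of $K$. Then
\begin{equation*}
\norm{G^T\xi(0)+k}\le P(\norm k),\qquad-\xi(0)^TF\le P(\norm k)^2.
\end{equation*}
\end{thm}
\begin{proof}
The case $\wb=0$ follows by letting $\wb\downarrow0$. For $\wb>0$, use $\wb z$ as the state and $\wb^2t$ as the time. This divides $c$, $k$, $w$ and $\xi$ by $\wb$ and preserves \eqref{e:b1}--\eqref{e:b3}. We may thus assume $\wb=1$.

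Put $S=(\norm k^2+m+\frac12\log\nu)^{1/2}\ge1$, $P=S+4$ and $\tau=1/(400mP^4)$. By Lemma \ref{l:avg} and \eqref{e:psi}, at some time in $[-\tau,0]$,
\begin{align*}
2a+\norm\psi^2+m&\le S^2+2+\tfrac12\log(1600mP^4)\\
&\le S^2+6+3\log(S+4)\le(S+3)^2.
\end{align*}
Lemma \ref{l:short} completes the proof.
\end{proof}

\subsection{Intervention Analysis}

We return to \eqref{e:sys}, \eqref{e:law}, and again write $\xi=\lambda\nabla b(h(x))$.

\begin{lem}\label{l:blow}
Let Assumptions \ref{a:set}--\ref{a:actor} hold and let $\lambda_j\to0$. Let $(x_j,W_j)$ be corresponding solutions with $d(x_j(0))\ge\sqrt{\lambda_j}$ and $\norm{\xi_j}\le M$ on $[0,t_j]$. Suppose that
\begin{equation*}
(x_j,W_j,\xi_j)(t_j)\to(x_*,W_*,\xi_*),\qquad\xi_*\ne0.
\end{equation*}
Let $c_*,G_*$ be the values of $c,G$ at $(x_*,W_*)$. If $u_a(x_*,W_*)+k\in U^\circ(x_*)$ and $F=c_*+G_*k$, then
\begin{equation*}
\norm{G_*^T\xi_*+k}\le P(\norm k),\qquad-\xi_*^TF\le P(\norm k)^2.
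\end{equation*}
\end{lem}
\begin{proof}
On $[0,t_j]$, the rates $\dot x_j$ and $\dot W_j$ are bounded uniformly in $j$. By \eqref{e:b4}, $d(x_j(t_j))=O(\lambda_j)$. The initial margin is at least $\sqrt{\lambda_j}$, so $t_j/\lambda_j\to\infty$. Put $y_j=h(x_j(t_j))$ and
\begin{gather*}
K_j=(\K-y_j)/\lambda_j,\qquad\beta_j(z)=b(y_j+\lambda_jz)-b(y_j),\\
z_j(t)=\big(h(x_j(t_j+\lambda_jt))-y_j\big)/\lambda_j
\end{gather*}
for $-t_j/\lambda_j\le t\le0$. Each $\beta_j$ is a $\nu$-self-concordant barrier for $K_j$, and $\nabla\beta_j(z_j(t))=\xi_j(t_j+\lambda_jt)$. By \eqref{e:b4}, $K_j$ contains a ball of fixed radius about each $z_j(t)$.

Pass to a subsequence along which $z_j\to z$ locally uniformly on $(-\infty,0]$, the rescaled exploration signals converge weak-$*$, and the closures of $K_j$ converge as sets to a closed convex set. Its interior $K$ contains every $z(t)$. Every compact subset of $K$ lies in $K_j$ for large $j$, at a distance from $\partial K_j$ that is bounded below \cite[Ch. 4]{rw}. On such a subset, \eqref{e:b4} bounds $\nabla\beta_j$ and then $\nabla^2\beta_j$, and self-concordance bounds the third derivatives. Along a further subsequence, $\beta_j\to\beta$ locally in $C^2$ on $K$. The limit is convex and satisfies \eqref{e:b1}--\eqref{e:b3}.

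On bounded intervals of rescaled time, $(x_j,W_j)\to(x_*,W_*)$ uniformly. Passing to the limit in the integral form of \eqref{e:lift} shows that $z$ solves \eqref{e:frozen} with coefficients $c_*,G_*$, and that $\xi(0)=\xi_*$.

By hypothesis, $\tilde y=h(x_*)+s_1F\in\K$ for some $s_1>0$. Let $\zeta\in K$ and $s\ge0$. For large $j$, the convex combination
\begin{equation*}
\Big(1-\frac{s\lambda_j}{s_1}\Big)\zeta+\frac{s\lambda_j}{s_1}\,\frac{\tilde y-y_j}{\lambda_j}
\end{equation*}
lies in $K_j$, and it tends to $\zeta+sF$. Thus the open set $K+sF$ lies in $\overline K$, and hence in $K$. Theorem \ref{t:layer} now applies.
\end{proof}

The model-based correction needed near a state $x$ is
\begin{equation*}
k_\epsilon(x,W)=\sup_{\tilde x\in\X,\ \norm{\tilde x-x}\le\epsilon}\norm{k^*(\tilde x,u_a(\tilde x,W))}.
\end{equation*}
It is at most $k_0$, by \eqref{e:unif}.

\begin{thm}\label{t:main}
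Let Assumptions \ref{a:set}--\ref{a:actor} hold. There are $M,c_0>0$ such that, for every $\epsilon>0$, there is $\lambda_0>0$ with the following property. If $0<\lambda\le\lambda_0$, $x(0)\in\C$ and $d(x(0))\ge\sqrt\lambda$, then for all $t\ge0$,
\begin{gather}
\norm{\xi(t)}\le M,\qquad d(x(t))\ge c_0\lambda,\label{e:margin}\\
\norm{u_B(t)}\le2k_\epsilon(x(t),W(t))+\kappa\wb+\epsilon,\label{e:main}
\end{gather}
with $\kappa$ as in \eqref{e:kappa}. The constants do not depend on the initial state or on the signals $W(\cdot)$ and $w(\cdot)$.
\end{thm}
\begin{proof}
Put $M=1+P(k_0)^2/\mu$. By \eqref{e:b4}, $\norm{\xi(0)}\le\nu\sqrt\lambda<M$ for small $\lambda$. Suppose that $\norm{\xi_j}$ reaches $M$ along solutions with $\lambda_j\to0$, and let $t_j$ be the first such time. Pass to a subsequence as in Lemma \ref{l:blow}, and take the $k$ that \eqref{e:unif} provides at $(x_*,W_*)$. Taking limits in \eqref{e:b1} gives $\xi_*^T(\tilde y-h(x_*))\le0$ for all $\tilde y\in\K$. With \eqref{e:unif} and Lemma \ref{l:blow}, this yields
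\begin{equation*}
\mu M=\mu\norm{\xi_*}\le-\xi_*^TF\le P(k_0)^2,
\end{equation*}
a contradiction. So $\norm\xi\le M$ for all small $\lambda$, and the margin bound follows from \eqref{e:b4}.

Suppose next that \eqref{e:main} fails at times $t_j$ along solutions with $\lambda_j\to0$. Pass again to a convergent subsequence. Since $\norm{u_B}>\epsilon$ at these times, $\xi_*\ne0$. Lemma \ref{l:blow} and \eqref{e:kappa} give $\norm{G_*^T\xi_*}\le2\norm k+\kappa\wb$ whenever $u_a(x_*,W_*)+k\in U^\circ(x_*)$. By density,
\begin{equation}\label{e:lim}
\norm{G_*^T\xi_*}\le2\dist\big(u_a(x_*,W_*),U(x_*)\big)+\kappa\wb.
\end{equation}
For large $j$ we have $\norm{x_j(t_j)-x_*}\le\epsilon$. The failure of \eqref{e:main} then implies
\begin{equation*}
\norm{u_B(t_j)}>2\dist\big(u_a(x_*,W_j(t_j)),U(x_*)\big)+\kappa\wb+\epsilon.
\end{equation*}
Letting $j\to\infty$ contradicts \eqref{e:lim}.
\end{proof}

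\begin{rem}[Actuation constraints]
Suppose that some continuous feedback of norm at most $\overline u_0$ keeps $\X$ invariant, and that $\norm{u_a}\le\overline u_a$. Then $k_\epsilon\le\overline u_0+\overline u_a$. Under the hypotheses of Theorem \ref{t:main},
\begin{equation*}
\norm{u(t)}\le2\overline u_0+3\overline u_a+(\kappa+1)\wb+\epsilon.
\end{equation*}
The backup controller only has to exist; it is never computed or applied. The bound \eqref{e:main} also says more than a fixed saturation level could. Wherever the current actor is admissible, the barrier input is at most $\kappa\wb+\epsilon$, even next to the boundary.
\end{rem}

\begin{rem}
If $h(x)=x$ and $g=I$, there is a bound for \emph{every} $\lambda>0$. Let $\overline v$ bound both $\norm{f+u_a+w}$ and $\norm{u_B(0)}$. Extend the solution to $t<0$ as an equilibrium of \eqref{e:frozen}, rescaled by $\lambda$, with $c=0$. Theorem \ref{t:layer} with $k=0$ gives $\norm{u_B(t)}\le\kappa\overline v$ for all $t$.
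\end{rem}

\subsection{Convergence to the KKT Filter}

The uniform bound on $\xi$ allows us to identify the limit $\lambda\to0$ by the usual energy argument \cite{brezis}.

\begin{thm}\label{t:limit}
Let Assumptions \ref{a:set}--\ref{a:actor} hold, and fix $T>0$ and the signal $w$. Let $\lambda_j\to0$, and let $(x_j,W_j)$ be solutions on $[0,T]$ with inputs $u_j$, $x_j(0)\in\C$ and $d(x_j(0))\ge\sqrt{\lambda_j}$. Along a subsequence, $(x_j,W_j)\to(x,W)$ uniformly and $u_j\to u$ in $\mathcal L_2$, where $(x,u)$ solves \eqref{e:sys} in $\X$ and
\begin{equation*}
u=v+k^*(x,v),\qquad v=u_a(x,W)+w.
\end{equation*}
In particular, the costs $\int_0^T(Q(x_j)+\norm{u_j}^2)\,dt$ converge along this subsequence to the cost of $(x,u)$.
\end{thm}
\begin{proof}
By \eqref{e:margin}, along a subsequence $(x_j,W_j)$ converges uniformly and $\xi_j\to\xi$ weak-$*$. The limit solves \eqref{e:sys} with $u=v-G^T\xi$. Put $y=h(x)$. By \eqref{e:b1}, for almost every $t$ we have $\xi^T(\tilde y-y)\le0$ for all $\tilde y$ in a countable dense subset of $\K$, and hence for all $\tilde y\in\K$.

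Since $y(t)\in\overline\K$, both $\dot y$ and $-\dot y$ lie in $\T(y)$ almost everywhere. Therefore $u\in U(x)$ and $\xi^T\dot y=0$. For every $\tilde u\in U(x)$,
\begin{equation*}
(v-u)^T(\tilde u-u)=\xi^Th'(f+g\tilde u)-\xi^T\dot y\le0.
\end{equation*}
So $u$ is the projection of $v$ onto $U(x)$, as claimed.

Write $c_j,G_j$ for the coefficients along the $j$th solution. By \eqref{e:lift},
\begin{equation*}
\int_0^T\!\norm{G_j^T\xi_j}^2dt=\int_0^T\!\xi_j^T(c_j+G_jw)\,dt-\lambda_jB(x_j)\Big|_0^T.
\end{equation*}
The function $B$ is bounded below, and \eqref{e:b1} gives $B(x_j)\le b(y_0)+\nu\log(1+DM/(\nu\lambda_j))$. The last term thus tends to zero. The right side tends to $\int_0^T\xi^T(c+Gw)\,dt$, which equals $\int_0^T\norm{G^T\xi}^2dt$ because $\xi^T\dot y=0$. Weak convergence and convergence of norms give convergence in $\mathcal L_2$.
\end{proof}

\section{Examples}

\subsection{Sharpness of the Constants}

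\begin{thm}\label{t:sharp}
Let $\epsilon>0$. There are systems satisfying Assumptions \ref{a:set}--\ref{a:actor}, with $g=I$, $h(x)=x$ and $u_a=0$, that behave as follows. In both cases the initial margin is at least $\sqrt\lambda$.
\begin{enumerate}
\item[(a)] For any $m\ge2$: $\nu=2m-1$, $k^*(\cdot,0)=0$ and $\wb=1$. For all small $\lambda$, some solution has $\sup_t\norm{u_B}\ge\sqrt m-\epsilon$.
\item[(b)] For $m=2$ and a suitable self-concordant barrier: $\norm{k^*(\cdot,0)}\le1$ and $\wb=0$. Along a sequence $\lambda\to0$, some solution has $\sup_t\norm{u_B}\ge2-\epsilon$.
\end{enumerate}
\end{thm}

Part (a) uses the separation of time scales behind \cite{baillon}. Part (b) uses a convex gradient flow that turns while losing almost no speed; spiraling convex gradient flows appear in \cite{dls}.

\begin{proof}
(a) Take $f=0$, so that $0\in U(x)$ everywhere. For small $\delta>0$, let $\C=\{x\in\R^m:|x_i|<\delta^ix_m\ (i<m),\ x_m<1\}$ and
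\begin{equation*}
B=-\sum_{i<m}\log(\delta^{2i}x_m^2-x_i^2)-\log(1-x_m).
\end{equation*}
Let $\lambda\le\delta$ be small. Put $x_m=\lambda\zeta$, $x_i=\lambda\delta^{2i}\eta_i$, $t=\lambda s$ and $p=-u_B$. Then, for $i<m$,
\begin{gather*}
\delta^{2i}\frac{d\eta_i}{ds}=w_i-p_i,\qquad p_i=\frac{2\eta_i}{\zeta^2-\delta^{2i}\eta_i^2},\\
\frac{d\zeta}{ds}=w_m-p_m,\quad p_m=\frac{\lambda}{1-\lambda\zeta}-\sum_{i<m}\frac{2\zeta}{\zeta^2-\delta^{2i}\eta_i^2}.
\end{gather*}
The constants below depend only on $m$. Start at $x=e_m/2$ and apply $w=-e_m$. The state stays on the axis and approaches an equilibrium, so eventually $\zeta=\zeta_0+O(\delta)$ with $\zeta_0=2(m-1)$. Then, for $i=1,\dots,m-1$ in turn, apply $w=e_i$ for a rescaled time $\delta^{2i-1}$.

While $|\zeta-\zeta_0|\le1$, we have $0\le\eta_i\le(\zeta_0+1)^2/2$, and $p$ is bounded. The stages last $O(\delta)$ in total. Hence $\zeta=\zeta_0+O(\delta)$, $p_m=-1+O(\delta)$ and $p_i=2\eta_i/\zeta_0^2+O(\delta)$ throughout. In the time unit $\delta^{2i}$, stage $i$ lasts $1/\delta$, so it ends with $p_i=1+O(\delta)$. In the same unit, the later stages last $O(\delta)$. At the end, $\norm p=\sqrt m+O(\delta)$.

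(b) Take $f=e_1$ in $\R^2$. Then $-e_1\in U(x)$ for any safe set, so $\norm{k^*(\cdot,0)}\le1$.

\emph{Step 1: a flow that reverses direction.} For large $J$, put $\alpha=\pi/J$, $\varrho=\cos^2\alpha$ and
\begin{equation*}
v_i=\varrho^{i+1}(\cos i\alpha,\sin i\alpha),\qquad i=0,\dots,J.
\end{equation*}
Then $v_J\to-e_1$ as $J\to\infty$. Fix $J$ with $\norm{v_J-e_1}>2-\epsilon/2$. Define a path $z^{i+1}=z^i+\tau_iv_i$, with $z^0$ on the horizontal axis. Let $l_i$ be affine functions with gradients $e_1-v_i$ and $l_i(z^i)=l_{i-1}(z^i)$.

The derivative of $l_j-l_i$ along $v_i$ is $(v_i-v_j)^Tv_i$. It is negative for $j=i-1$, because $\varrho<\cos\alpha$. So we can choose each $\tau_i>0$ in turn so small that $l_i>l_j$ on $(z^i,z^{i+1}]$ for all $j<i$. The derivative is positive for $j>i$, because $\norm{v_j}<\norm{v_i}$. Downward induction on $i$ then gives $l_i\ge l_j$ on $[z^i,z^{i+1}]$ for $j>i$. With $\varphi=\max_il_i$, the path therefore solves $\dot z\in e_1-\partial\varphi(z)$. On the horizontal ray to the left of $z^0$, $l_0$ exceeds the other $l_j$ by a fixed margin.

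\emph{Step 2: smoothing.} Let $\theta=(1-\varrho)/2$, $K=\{z:|z_2|<-\theta z_1\}$ and $\beta_0=-\log(\theta^2z_1^2-z_2^2)$. Translate the construction along the axis until the path lies in $K$. Add a constant to all $l_i$ so that $\varphi>\beta_0+1$ near the path. Set
\begin{equation*}
\beta=\gamma\beta_0+{\max}_\gamma(\beta_0,l_0,\dots,l_J),
\end{equation*}
where $\max_\gamma$ is the maximum convolved with a product of even mollifiers supported in $[-\gamma,\gamma]$. Then $\beta$ is smooth, with positive definite Hessian. On $K$ we have $\varphi\le\text{const}-\theta|z_1|$, so $\chi=\beta-(1+\gamma)\beta_0$ has compact support in $K$.

For small $\gamma$, $\beta$ is even in $z_2$ near the ray. On the ray, $\partial_1\beta\le\partial_1\beta(z^0)=1-\varrho+O(\gamma)<1$. Thus solutions of $\dot z=e_1-\nabla\beta(z)$ that start on the ray follow it to $z^0$. Near the path, $|\beta-\varphi|=O(\gamma)$. By the two subgradient inequalities, the squared distance between the smooth solution and the path then grows at rate $O(\gamma)$. Fix $\gamma$ so small that the mean velocity on the last leg is within $\epsilon/4$ of $v_J$.

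\emph{Step 3: one barrier for all scales.} Let $s_j=2^{-4^j}$ and $\C=K\cap\{x_1>-1\}$. Choose $j_0$ so that the functions $\chi(x/s_j)$, $j\ge j_0$, have disjoint supports. Put
\begin{equation*}
B=\Lambda\Big[(1+\gamma)\beta_0(x)+\sum_{j\ge j_0}\chi(x/s_j)\Big]-\log(1+x_1).
\end{equation*}
Near each point, the bracket equals $(1+\gamma)\beta_0$ or some $\beta(x/s_j)$, up to a constant. By compactness of the support of $\chi$, it satisfies both self-concordance inequalities with some finite constants, and these are invariant under dilations. So $B$ is a self-concordant barrier when $\Lambda$ is large.

Take $\lambda=s_j/\Lambda$ and $x(0)=(-s_j^{1/3},0)$. For large $j$, the margin exceeds $\sqrt\lambda$, and $x(0)$ lies between the $(j-1)$th and the $j$th support. In the variables $x/s_j$ and $t/s_j$, the closed loop is $\dot z=e_1-\nabla\beta(z)+O(s_j)e_1$ until the end of the path. By Step 2, the mean of $u_B=\dot z-e_1$ over the last leg has norm at least $2-\epsilon$ for large $j$.
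\end{proof}

\subsection{Two-Link Robot Manipulator}

The manipulator simulated in \cite{source} has the form
\begin{equation*}
M(q)\ddot q+n_0(q,\dot q)=u,\qquad q\in\R^2,
\end{equation*}
with known inertia $M(q)$, unknown $n_0$, and constraints $|q_i|,|\dot q_i|<5$. Here $gg^T$ has rank two in $\R^4$, so the safety proof of \cite{source} does not apply. In fact no bounded input keeps the whole box invariant, as states with $\dot q_1=1$ and $q_1$ close to $5$ show.

Consider instead
\begin{equation*}
h_i=1-\tfrac4{75}\big(q_i^2+q_i\dot q_i+\dot q_i^2\big),\qquad B=-\log(h_1h_2).
\end{equation*}
The set $\{h_1>0,\ h_2>0\}$ lies in the box. The unknown input that produces $\ddot q=-q-\dot q$ gives $\dot h_i=1-h_i$, so Assumption \ref{a:inward} holds for every continuous $n_0$. For any actor satisfying Assumption \ref{a:actor}, Theorem \ref{t:safe} gives safety for all $\lambda>0$. For small $\lambda$ and initial margin at least $\sqrt\lambda$, Theorem \ref{t:main} with $m=\nu=2$ bounds the barrier torque by $2k_\epsilon+5.6\,\wb+\epsilon$.

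\section{Conclusions and Future Work}

Under an inward-pointing condition, barrier feedback with a constant multiplier is safe for underactuated systems with unknown drift and nonconvex constraints. For a small multiplier and a start outside a thin boundary layer, its input is within a factor two of the nearby model-based correction, up to an exploration term and an arbitrarily small error. The factor two and the leading exploration gain $\sqrt m$ are optimal for self-concordant barriers. The limiting closed loop is that of the KKT filter.

Three points remain open. The threshold $\lambda_0$ comes from a compactness argument; it depends on the plant and is not explicit. We have not shown that the term $\frac12\log\nu$ is optimal. Finally, our benchmark is the pointwise minimal correction of a given actor. Whether a particular learning rule drives that actor to the constrained optimum is a separate question.

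\end{document}
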